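\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_T}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ty}{\widetilde{y}}

\title{Regret and Description Length in Measurement-Feedback Control with Gaussian Sensor Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A \textit{data-dependent regret bound} limits the excess cost of a causal controller over the optimal noncausal controller by some measure of the complexity of the disturbance. We determine all measures for which such a bound holds, up to constant factors, in finite-horizon linear-quadratic control of a known, possibly unstable system. We assume that the driving disturbance is bounded, that the sensor has a white Gaussian noise floor, and that the energy seen by the sensor is comparable at every frequency to the regret of applying no control. The achievable measures are exactly those which dominate the \textit{description length} of the disturbance under some lossy code. Every code yields a controller, which also tolerates adversarial measurement disturbances, and every controller yields a code. Both statements hold disturbance by disturbance, with constants independent of the horizon, and the frequency-domain assumption is necessary for both to hold. We deduce the order of the minimax regret of every class of bounded disturbances, and the existence of one controller which matches, up to constants, each member of any countable family of controllers. In the double integrator, the minimax regret over $T$ steps against disturbances of pathlength at most $X \in [1,T]$ has order $T^{6/7}X^{1/7}$.
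\end{abstract}

\section{Introduction}

Regret-optimal control judges a causal controller against the \textit{optimal noncausal controller}, which knows the whole disturbance sequence in advance. No causal controller can match this benchmark on every disturbance, so one asks that the regret be small whenever the disturbance is simple. The designer must say what ``simple'' means. The usual choices are the energy of the disturbance, its pathlength, and the offline optimal cost.

Goel and Hassibi \cite{source} set out to decide which of these measures can bound the regret of a controller that sees only noisy measurements. They ruled out several of them by indistinguishability arguments, and designed controllers for two others by a reduction to $H_\infty$ control. Their work raises a broader question: \textit{which functions of the disturbance are achievable regret bounds?} The reduction cannot answer it, since it applies only to quadratic measures. The resulting bounds also charge the controller for the full energy of the measurement noise. Under white sensor noise, which is the noise used in the experiments of \cite{source}, they grow linearly with the horizon however simple the driving disturbance may be.

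We answer the question for bounded driving disturbances and a sensor with a white Gaussian noise floor, to which an adversary may add a further measurement disturbance. Fix a code, that is, a list of candidate disturbances with codeword lengths satisfying the Kraft inequality. The description length $\Lambda(w)$ of a disturbance $w$ is the least value of the length of a codeword plus the squared error of that codeword, measured at the sensor. We prove two statements. If every disturbance which is visible to the sensor is costly to ignore, then each controller, even a nonlinear or randomized one, determines a code such that $\Lambda(w)$ is at most a constant times one plus its expected regret on $w$ (Theorem \ref{converse-thm}). If every costly disturbance is visible, then each code determines a controller whose expected regret is at most a constant times $1+\Lambda(w)$ plus a constant times the energy of the adversarial measurement disturbance (Theorem \ref{upper-thm}). The two hypotheses are frequency-domain inequalities, and each is necessary for its theorem (Theorem \ref{necessity-thm}).

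When both hold, achievability reduces to a covering condition in which causality plays no role. A measure $\Phi \geq 1$ is achievable if and only if each set $\{\Phi \leq \lambda\}$ can be covered by $e^{O(\lambda)}$ balls of radius $O(\sqrt{\lambda})$. Moreover, the designer need not choose a measure, since one controller attains countably many achievable bounds at once (Theorem \ref{main-thm}). For scalar disturbances and systems whose only unstable modes are integrators, we then compute the optimal dependence of regret on pathlength and total variation (Theorem \ref{rates-thm}).

The main technical step is an inequality which bounds the information collected by the sensor in terms of the regret of the controller (Theorem \ref{info-thm}). Our constants depend on the system and on the noise level. We make no claim about a sensor without a noise floor, and we do not claim that our controllers are computationally efficient.

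\section{Related Work}

Full-information controllers with optimal dependence on energy, pathlength, and offline cost were obtained in \cite{goel-regret, sabag}, \cite{goel-path}, and \cite{goel-comp}, respectively. Measurement feedback was studied in \cite{goel-mf, source}. A parallel literature measures regret against a class of causal policies \cite{foster, simchowitz, xu} or against a slowly changing sequence of such policies \cite{baby-lqr}. There the learner can evaluate the cost of its competitors from its observations, whereas our cost depends on a hidden state. Baby and Wang \cite{baby-tv, baby-poly} found, up to logarithms, the optimal rates for forecasting noisy sequences of bounded total variation and its higher-order analogues; the same exponents appear in Theorem \ref{rates-thm}. The question of which data-dependent bounds are achievable was studied for binary prediction by Cover \cite{cover} and for general online learning in \cite{frs}.

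The closest results come from information theory. Duncan \cite{duncan} showed that the error in causally filtering a continuous-time signal in white noise is proportional to the mutual information. No and Weissman \cite{no} showed that the minimax filtering error of a class of signals is given by its capacity. Capacity is in turn related to metric entropy \cite{haussler, yang}, and Mourtada \cite{mourtada} gave a metric characterization for arbitrary Gaussian location models. Together these results give the analogue of Theorem \ref{main-thm}(b) for estimating the observed signal itself. A controller must estimate a different signal, which depends on the entire future of the disturbance, and for finite lookahead the error is not determined by the mutual information \cite{venkat}. Information-theoretic limits on control and filtering are also derived in \cite{wan}, without a noncausal benchmark.

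We borrow several tools. Our description length is the index of resolvability of Barron and Cover \cite{barron}. Our controller combines a sequential form of the estimator of Leung and Barron \cite{leung}, exponential weights for the square loss \cite{cbl}, and the interleaving method for delayed prediction \cite{weinberger}. The regret identity in Lemma \ref{identity-lemma} is known \cite{foster, goel-power, sabag}.

\section{Preliminaries}

We consider a known system
$$x_{t+1} = Ax_t + B_u u_t + B_w w_t, \qquad y_t = Cx_t + v_t + \sigma \eta_t, \qquad t = 0, \ldots, T-1,$$
with $x_0 = 0$. Here $\sigma > 0$, the $\eta_t$ are independent standard Gaussian vectors, and $v$ is an arbitrary measurement disturbance. The driving disturbance lies in the set $\W$ of sequences which satisfy $|w_t| \leq 1$ and vanish outside $[0,T)$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|$ for the norm of $\ell_2(\mathbb{Z})$, and $\|f\|_T^2 = \sum_{t=0}^{T-1}|f_t|^2$.

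Let $Q \succeq 0$. We assume throughout that $(A,B_u)$ is stabilizable and that $(A,Q^{1/2})$ and $(A,C)$ are detectable. Let $P$ be the stabilizing solution of the Riccati equation
$$P = Q + A^*PA - K^*\Sigma K, \qquad \Sigma = I + B_u^*PB_u, \qquad K = \Sigma^{-1}B_u^*PA,$$
so that $A_K = A - B_uK$ is stable. The cost is
$$\sum_{t=0}^{T-1}\left(x_t^*Qx_t + |u_t|^2\right) + x_T^*Px_T,$$
whose last term is the optimal cost-to-go once the disturbance has ended. Let $\OPT(w)$ be the minimum of the cost over all sequences $u$. A \textit{controller} $\pi$ selects $u_t$ as a measurable function of $y_0, \ldots, y_t$ and an independent random seed. Its regret $\Reg(\pi,w,v)$ is the expectation of its cost minus $\OPT(w)$, and we put $\Reg(\pi,w) = \Reg(\pi,w,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants which depend only on $A, B_u, B_w, C, Q$ and $\sigma$. In particular, they do not depend on $T$.

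\subsection{Control as estimation}

Let $z$ denote the forward shift. A \textit{stable filter} is a real rational matrix $\Gamma(z)$ with no poles on the unit circle. Its Laurent coefficients $\Gamma_k$ on the circle decay exponentially in $|k|$, and it acts by $(\Gamma f)_t = \sum_{k \in \mathbb{Z}} \Gamma_k f_{t+k}$. It is causal if $\Gamma_k = 0$ for $k>0$, and strictly causal if also $\Gamma_0 = 0$. A causal stable filter can be applied to any sequence which is bounded on negative times.

For finitely supported $w$, let $\xi$ be the open-loop state, that is, the solution of $\xi_{t+1} = A\xi_t + B_ww_t$ which vanishes in the distant past. Define
$$s = Jw = C\xi, \qquad g = Nw = \Sigma^{1/2}K\xi + \Psi w,$$
where $\Psi(z) = \Sigma^{-1/2}B_u^*(I - zA_K^*)^{-1}PB_w$ is a stable filter which looks into the future. The corresponding transfer matrices are
$$J(z) = C(zI-A)^{-1}B_w, \qquad N(z) = \Sigma^{1/2}K(zI-A)^{-1}B_w + \Psi(z).$$
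As in \cite{source}, let $F(z) = Q^{1/2}(zI-A)^{-1}B_u$ and $G(z) = Q^{1/2}(zI-A)^{-1}B_w$. The controller can compute $x^u = x - \xi$ from its own actions. It therefore knows
$$\ty_t = y_t - Cx_t^u = s_t + v_t + \sigma\eta_t, \qquad \widehat{g}_t = -\Sigma^{1/2}(u_t + Kx_t^u).$$

\begin{lemma} \label{identity-lemma}
For every $u$ and $w \in \W$, the cost equals $\OPT(w) + \|\widehat{g} - g\|_T^2$. On the unit circle, $N^*N = G^*F(I+F^*F)^{-1}F^*G$.
\end{lemma}

All lemmas are proved in the Appendix. Given the past, $u_t$ and $\widehat{g}_t$ determine each other, as do $y_t$ and $\ty_t$. A controller is thus the same thing as an estimator of $g_t$ from $\ty_0, \ldots, \ty_t$, and its regret is $\E\|\widehat{g}-g\|_T^2$.

\subsection{Two conditions on the system}

The form $N^*N$ measures the regret of applying no control, and $J^*J$ measures the energy which reaches the sensor. We consider the following inequalities. Each is to hold for some constant $\kappa$ at all but finitely many points of the unit circle:
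\begin{align}
N^*N &\preceq \kappa\, J^*J \qquad \text{(costly disturbances are visible)}, \tag{A1} \label{A1}\\
J^*J &\preceq \kappa\, N^*N \qquad \text{(visible disturbances are costly)}. \tag{A2} \label{A2}
\end{align}
By Lemma \ref{identity-lemma}, both hold if $A$ has no eigenvalue on the circle and $J$ and $F^*G$ have full column rank there. Since $N^*N \preceq G^*G$, condition \eqref{A1} holds for every $A$ if $C$ has full column rank. If in addition $Q \succ 0$ and the range of $B_w$ lies in that of $B_u$, then \eqref{A2} holds as well, because the nonzero singular values of $F$ are bounded below and the range of $G$ lies in that of $F$. Together the conditions force $N$ and $J$ to have the same rank. Thus \eqref{A2} fails when the sensor resolves more independent disturbance channels than there are control inputs.

The signals $s$ and $g$ may grow exponentially. The next lemma expresses one through the other so that only a bounded signal is needed from the future.

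\begin{lemma} \label{factor-lemma}
Let $(f,h) = (s,g)$ and assume \eqref{A1}, or let $(f,h) = (g,s)$ and assume \eqref{A2}. There are stable filters $M, \Theta, \Xi, \Gamma$, with $M$ causal and $\Theta, \Xi$ strictly causal, and a constant $b \geq 1$, all depending only on the system, such that for every $w \in \W$ the signal $q = Mf$ satisfies
\begin{equation} \label{factorization}
h = \Theta f + \Gamma q.
\end{equation}
Moreover, $|q_t| \leq b$ and $|\xi_t - (\Xi f)_t| \leq b$ for all $t$, and
\begin{equation} \label{boundary}
\sum_{t \notin [0,T)} |q_t|^2 + \sum_{t<0}|f_t|^2 \lesssim 1.
\end{equation}
\end{lemma}

\subsection{Description length}

A \textit{code} is a nonempty finite or countable family of pairs $(c_i, \ell_i)$ with $c_i \in \W$ and $\sum_i e^{-\ell_i} \leq 1$. The \textit{description length} of $w$ under the code is
$$\Lambda(w) = \min_i \left( \ell_i + \|J(w - c_i)\|_T^2 \right).$$
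The minimum exists because only finitely many $\ell_i$ lie below any level. For $\Omega \subseteq \W$, let $\cN(\Omega,\epsilon) \geq 1$ be the least number of balls $\{w : \|J(w-c)\|_T \leq \epsilon\}$ with centers $c \in \W$ which cover $\Omega$. Logarithms are natural.

\section{Non-existence results}

We first show that a controller cannot have low regret while its sensor collects much information. By \eqref{factorization}, a controller with low regret could predict the sensor signal if it could also forecast $q$. We control forecasts of $q$ in two ways. Over a short range, Gaussian noise hides the missing measurements with constant probability, so forecasting is only a constant factor harder than filtering. Over a long range, the forecast error is bounded by the very information we wish to estimate. This circularity is harmless, because $\Gamma$ gives distant forecasts exponentially small weight.

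\begin{theorem} \label{info-thm}
Assume \eqref{A2}. Let $v = 0$, and draw $w$ from a finitely supported distribution on $\W$, independently of the noise. Let $\rho$ be the regret of any controller, averaged over $w$. Let $\cF_t$ be generated by $\ty_0, \ldots, \ty_t$, with $\cF_t$ trivial for $t<0$. Then the mutual information $\cI = I(w; \ty_0, \ldots, \ty_{T-1})$ satisfies
$$2\sigma^2 \cI \;\leq\; \sum_{t=0}^{T-1} \E\big|s_t - \E[s_t \mid \cF_{t-1}]\big|^2 \;\lesssim\; 1 + \rho.$$
\end{theorem}

\begin{proof}
Call the middle sum $\mathcal{E}^2$. It is finite, since $w$ takes finitely many values. Write $\cI = \sum_t I_t$ with $I_t = I(w; \ty_t \mid \cF_{t-1})$, and put $I_t = 0$ for $t<0$. The quantity $I_t$ is at most the expected relative entropy of the law of $\ty_t$ given $w$ with respect to any $\cF_{t-1}$-measurable law. Choosing the Gaussian law with mean $\E[s_t \mid \cF_{t-1}]$ and covariance $\sigma^2 I$ gives $2\sigma^2\cI \leq \mathcal{E}^2$.

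For the second inequality, apply Lemma \ref{factor-lemma} with $(f,h) = (g,s)$. Let $\widehat{g}_t = \E[g_t \mid \cF_t]$ for $0 \leq t<T$ and $\widehat{g}_t = 0$ for $t<0$. Conditional expectation minimizes the mean square error, so Lemma \ref{identity-lemma} gives $\E\|\widehat{g}-g\|_T^2 \leq \rho$. By \eqref{boundary} and the causality and stability of the filters,
\begin{equation} \label{filtered-error}
\E\|M(\widehat{g}-g)\|_T^2 + \E\|\Theta(\widehat{g}-g)\|_T^2 + \E\|\Xi(\widehat{g}-g)\|_T^2 \lesssim 1+\rho.
\end{equation}
For $j \geq 0$, define the $j$-step forecast error
$$m_j = \sum_{t=0}^{T-1}\E\big|q_t - \E[q_t \mid \cF_{t-j}]\big|^2.$$
Since $(M\widehat{g})_t$ is $\cF_t$-measurable, \eqref{filtered-error} shows that $m_0 \lesssim 1+\rho$.

\textit{Long-range forecasts.} Apply Pinsker's inequality to the laws of $w$ given $\cF_t$ and given $\cF_{t-j}$. Since $|q_t| \leq b$, we obtain
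$$\E\big|\E[q_t \mid \cF_t] - \E[q_t \mid \cF_{t-j}]\big|^2 \leq 2b^2 (I_{t-j+1} + \cdots + I_t).$$
The difference on the left is orthogonal to $q_t - \E[q_t \mid \cF_t]$. Summing over $t$ gives
\begin{equation} \label{long-range}
m_j \leq m_0 + 2b^2 j\, \cI.
\end{equation}

\textit{Short-range forecasts.} We claim that
\begin{equation} \label{short-range}
m_j \leq \gamma_j(1+\rho),
\end{equation}
where $\gamma_j$ depends only on $j$, the system, and $\sigma$. Fix $j \geq 1$ and $t \in [j-1, T)$, and let $a = t-j+1$. Split the measurements into $Y = (\ty_0, \ldots, \ty_{a-1})$ and $Y' = (\ty_a, \ldots, \ty_t)$. Since $\Xi$ is strictly causal, $\widehat{\xi}_a = (\Xi\widehat{g})_a$ is a function of $Y$. Define
$$S = (s_a, \ldots, s_t), \qquad \widehat{S} = (C\widehat{\xi}_a, CA\widehat{\xi}_a, \ldots, CA^{j-1}\widehat{\xi}_a).$$
Let $\mathcal{G}_t$ be the event $|(\Xi g)_a - \widehat{\xi}_a| \leq 1$, which is determined by $(w,Y)$. On this event $|\xi_a - \widehat{\xi}_a| \leq b+1$. As $w$ is bounded, it follows that $|S - \widehat{S}| \leq r_j$ for a constant $r_j$ depending only on $j$ and the system.

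Let $\varphi$ be the density of $(\sigma\eta_a, \ldots, \sigma\eta_t)$, and set
$$\psi(x) = \min_{|x'| \leq r_j}\varphi(x - x'), \qquad \mu_j = \int \psi(x)\,dx > 0.$$
Given $(w,Y)$, the block $Y'$ has density $\varphi(\cdot - S)$. On $\mathcal{G}_t$ this density is at least $\psi(\cdot - \widehat{S})$. Write $\E[q_t \mid \cF_t] = \beta(Y,Y')$ with $|\beta| \leq b$, and consider the forecast
$$\overline{q}_t = \mu_j^{-1}\int \beta(Y, \widehat{S}+x)\,\psi(x)\,dx,$$
which is $\cF_{t-j}$-measurable. On $\mathcal{G}_t$, Jensen's inequality and the comparison of densities give
$$|q_t - \overline{q}_t|^2 \leq \mu_j^{-1}\,\E\left[\,|q_t - \beta(Y,Y')|^2 \;\middle|\; w, Y\right].$$
Off $\mathcal{G}_t$, the left side is at most $4b^2$. The terms of $m_j$ with $t<j-1$ are also at most $4b^2$. Therefore
$$m_j \leq \mu_j^{-1}m_0 + 4b^2\Big(j + \sum_t \Pr(\mathcal{G}_t^c)\Big).$$
The last sum is $\lesssim 1+\rho$ by Markov's inequality and \eqref{filtered-error}. This proves \eqref{short-range}.

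\textit{Predicting the sensor signal.} Guided by \eqref{factorization}, we predict $s_t$ by the $\cF_{t-1}$-measurable vector
$$(\Theta\widehat{g})_t + \sum_{k \in \mathbb{Z}} \Gamma_k\, \E[q_{t+k} \mid \cF_{t-1}].$$
For each $k$ we have
$$\sum_{t=0}^{T-1}\E\big|q_{t+k} - \E[q_{t+k} \mid \cF_{t-1}]\big|^2 \leq m_{\max(k+1,0)} + \sum_{t \notin [0,T)}\E|q_t|^2.$$
Fix $k_0 \geq 0$. We bound the right side using \eqref{boundary}, together with \eqref{short-range} when $k<k_0$ and \eqref{long-range} when $k \geq k_0$. Minkowski's inequality and \eqref{filtered-error} then give
$$\mathcal{E} \leq \gamma(k_0)\sqrt{1+\rho} + b\sqrt{2\cI}\sum_{k \geq k_0}|\Gamma_k|\sqrt{k+1},$$
where $\gamma(k_0)$ depends only on $k_0$, the system, and $\sigma$. Choose $k_0$ so that the last sum is at most $\sigma/(2b)$. Since $\sqrt{2\cI} \leq \mathcal{E}/\sigma$, the second term is at most $\mathcal{E}/2$. Hence $\mathcal{E} \leq 2\gamma(k_0)\sqrt{1+\rho}$.
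\end{proof}

We next turn this average statement into one which holds for each disturbance. The disturbances on which a controller does well can be approximately recovered from measurements that carry little information, so only a few of them can be far apart.

\begin{theorem} \label{converse-thm}
Assume \eqref{A2}. For every $T$ and every controller $\pi$ there is a code such that
$$\Lambda(w) \lesssim 1 + \Reg(\pi,w) \qquad \text{for all } w \in \W.$$
\end{theorem}

\begin{proof}
Let $\Phi(w) = 1+\Reg(\pi,w)$. Fix $\lambda \geq 1$ such that $\Omega = \{\Phi \leq \lambda\}$ is nonempty. By Theorem \ref{info-thm} there is a constant $\gamma$ such that $2\sigma^2\cI \leq \mathcal{E}^2 \leq \gamma\lambda$ for every finitely supported distribution on $\Omega$.

Set $\epsilon^2 = 8\gamma\lambda$. Choose a maximal subset of $\Omega$ whose distinct elements satisfy $\|J(w-w')\|_T > \epsilon$. Its size $n$ is finite because $\W$ is compact, and $\cN(\Omega,\epsilon) \leq n$ by maximality. Draw $w$ uniformly from this subset. By Markov's inequality, the sequence of predictions $\E[s_t \mid \cF_{t-1}]$ lies within $\epsilon/2$ of $Jw$ with probability at least $1/2$, and in that case it identifies $w$. Fano's inequality gives $\frac{1}{2}\log n \leq \cI + \log 2$. Hence $\log\cN(\Omega, \sqrt{8\gamma\lambda}) \lesssim \lambda$ for every $\lambda \geq 1$, and Lemma \ref{cover-lemma}(b) provides the code.
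\end{proof}

\section{Regret bounded by the description length of $w$ and the energy of $v$}

In this section we construct a controller which meets the lower bound of Theorem \ref{converse-thm}. Standard aggregation of the codewords does not apply directly, because the loss is never observed and the signals are unbounded. We therefore aggregate twice. The first stage denoises the measurements, and its guarantee does not depend on the size of the signals. The second stage forecasts only the bounded signal $q$.

\begin{theorem} \label{upper-thm}
Assume \eqref{A1}. For every $T$ and every code there is a deterministic controller $\pi$ such that
\begin{equation} \label{upper-bound}
\Reg(\pi,w,v) \lesssim 1 + \Lambda(w) + \|v\|_T^2
\end{equation}
for all $w \in \W$ and all $v$. If an adversary chooses $(w_t,v_t)$ as a function of $\eta_0, \ldots, \eta_{t-1}$, the bound holds with an expectation on the right side.
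\end{theorem}

\begin{proof}
We treat the adaptive adversary, and may assume that $\E\|v\|_T^2 < \infty$. Apply Lemma \ref{factor-lemma} with $(f,h) = (s,g)$. For each codeword let $s^i = Jc_i$ and $q^i = Ms^i$.

\textit{Denoising.} For $-1 \leq t<T$, define the probability vector
$$p_t(i) = Z_t^{-1}\exp\Big(-\ell_i - \frac{1}{4\sigma^2}\sum_{\tau=0}^{t}|\ty_\tau - s^i_\tau|^2\Big),$$
where $Z_t$ is the normalizing constant. Let $\widehat{s}_t = \sum_i p_t(i)s_t^i$ for $t \geq 0$, and $\widehat{s}_t = 0$ for $t<0$. For fixed $T$ the vectors $s^i_t$ are uniformly bounded, so $\widehat{s}_t$ is a smooth function of $\ty_t$ with bounded derivative. Its divergence is $(2\sigma^2)^{-1}\sum_i p_t(i)|s_t^i - \widehat{s}_t|^2$. Stein's identity, applied conditionally on the past noise, gives
\begin{align*}
\E|\widehat{s}_t - s_t - v_t|^2 &= \E\left[\,|\widehat{s}_t - \ty_t|^2 + 2\sigma^2\operatorname{div}\widehat{s}_t - \sigma^2|\eta_t|^2\right] \\
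&= \E\Big[\sum_i p_t(i)|s^i_t - \ty_t|^2 - \sigma^2|\eta_t|^2\Big].
\end{align*}
By the definition of $p_t$, the last sum equals $4\sigma^2\log(Z_{t-1}/Z_t) - 4\sigma^2\,\mathrm{KL}(p_t\,\|\,p_{t-1})$. We drop the relative entropy, sum over $t$, use $Z_{-1} \leq 1$, and bound $Z_{T-1}$ below by any one of its terms. With $d^i = s+v-s^i$ and $\langle\cdot,\cdot\rangle$ the inner product on $[0,T)$, this yields
$$\E\|\widehat{s}-s-v\|_T^2 \leq \E\,\inf_i\left(4\sigma^2\ell_i + \|d^i\|_T^2 + 2\sigma\langle\eta, d^i\rangle\right).$$
Since $d^i_t$ is determined by the noise before time $t$, the variable
$$U = \sum_i \exp\left(-\ell_i + \frac{\langle\eta,d^i\rangle}{\sigma} - \frac{\|d^i\|_T^2}{2\sigma^2}\right)$$
has mean at most one, so $\E\log U \leq 0$. For every $i$ we have $2\sigma\langle\eta,d^i\rangle \leq 2\sigma^2\ell_i + \|d^i\|_T^2 + 2\sigma^2\log U$. The expected infimum is therefore at most $\E\inf_i(6\sigma^2\ell_i + 2\|d^i\|_T^2)$. Writing $\delta = \|\widehat{s}-s\|_T$, we conclude that
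\begin{equation} \label{denoising}
\E\,\delta^2 \lesssim \E\left[\Lambda(w) + \|v\|_T^2\right].
\end{equation}

\textit{Forecasting.} The rest of the argument holds for each realization of the noise. For $0 \leq t<T$, let $\widehat{q}_t$ be the projection of $(M\widehat{s})_t$ onto the ball of radius $b$. This ball contains $q_t$ and every $q_t^i$. Since $M$ is causal and stable,
\begin{equation} \label{q-errors}
\|\widehat{q}-q\|_T \lesssim \delta, \qquad \|q^i-q\|_T \lesssim \|J(w-c_i)\|_T.
\end{equation}
For $k \geq 1$, let $\widehat{q}^{(k)}_t$ be the average of the vectors $q^i_t$ with weights proportional to
$$\exp\Big(-\ell_i - \frac{1}{8b^2}\sum_{\substack{0 \leq \tau<t \\ \tau \equiv t \ (\mathrm{mod}\ k)}}|\widehat{q}_\tau - q^i_\tau|^2\Big).$$
This forecast is available at time $t-k$. The function $x \mapsto \exp(-|x-\widehat{q}_t|^2/(8b^2))$ is concave on the ball of radius $b$. Hence step $t$ multiplies the total weight of its residue class by at most $\exp(-|\widehat{q}^{(k)}_t - \widehat{q}_t|^2/(8b^2))$. Comparing the final total weight with the weight of codeword $i$ in each of the $k$ classes, we find that
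$$\|\widehat{q}^{(k)} - \widehat{q}\|_T^2 \leq \|q^i - \widehat{q}\|_T^2 + 8b^2k\,\ell_i \qquad \text{for all } i.$$
Put $\widehat{q}^{(k)} = \widehat{q}$ for $k \leq 0$, and extend all these sequences by zero outside $[0,T)$. Taking $i$ to attain $\Lambda(w)$ and using \eqref{boundary} and \eqref{q-errors}, we obtain
$$\|\widehat{q}^{(k)} - q\|^2 \lesssim (1+|k|)\left(1 + \delta^2 + \Lambda(w)\right).$$

\textit{The controller.} Set
$$\widehat{g}_t = (\Theta\widehat{s})_t + \sum_{k \in \mathbb{Z}}\Gamma_k\,\widehat{q}^{(k)}_{t+k}, \qquad u_t = -Kx_t^u - \Sigma^{-1/2}\widehat{g}_t.$$
Every term is available at time $t$. By \eqref{factorization} and the triangle inequality,
$$\|\widehat{g}-g\|_T \lesssim \delta + \sqrt{1+\delta^2+\Lambda(w)}\,\sum_k |\Gamma_k|\sqrt{1+|k|}.$$
The series converges, so Lemma \ref{identity-lemma} and \eqref{denoising} give \eqref{upper-bound}.
\end{proof}

\section{Regret bounded by an arbitrary complexity measure}

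We can now describe all achievable regret bounds. Theorems \ref{converse-thm} and \ref{upper-thm} let us pass freely between controllers and codes, and codes are easy to count and to combine.

\begin{theorem} \label{main-thm}
Assume \eqref{A1} and \eqref{A2}.

\noindent (a) For each $T$ let $\Phi_T : \W \to [1,\infty]$ be any function. The following statements are equivalent, where each is asserted for some constant $\gamma$ and all $T$.
\begin{enumerate}
\item Some controller satisfies $\Reg(\pi,w) \leq \gamma\,\Phi_T(w)$ for all $w \in \W$.
\item Some controller satisfies $\Reg(\pi,w,v) \leq \gamma\,(\Phi_T(w) + \|v\|_T^2)$ for all $w \in \W$ and all $v$.
\item Some code satisfies $\Lambda(w) \leq \gamma\,\Phi_T(w)$ for all $w \in \W$.
\item For all $\lambda \geq 1$, we have $\log\cN\big(\{\Phi_T \leq \lambda\}, \sqrt{\gamma\lambda}\big) \leq \gamma\lambda$.
\end{enumerate}

\noindent (b) For every nonempty $\Omega \subseteq \W$,
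$$1 + \inf_\pi\sup_{w \in \Omega}\Reg(\pi,w) \;\asymp\; 1 + \inf_{\epsilon>0}\left(\epsilon^2 + \log\cN(\Omega,\epsilon)\right).$$

\noindent (c) For any controllers $\pi_1, \pi_2, \ldots$ there is a controller $\pi$ such that, for all $j$, all $w \in \W$, and all $v$,
$$\Reg(\pi,w,v) \lesssim 1 + \log j + \Reg(\pi_j,w) + \|v\|_T^2.$$
\end{theorem}

We note that the controllers $\pi_j$ in part (c) may be arbitrarily sensitive to $v$. Robustness to adversarial measurement disturbances thus costs only a constant factor and an additive constant.

\begin{proof}
(a) Statement 1 implies 3 by Theorem \ref{converse-thm}, statement 3 implies 2 by Theorem \ref{upper-thm}, and 2 implies 1 on setting $v=0$. Statements 3 and 4 are equivalent by Lemma \ref{cover-lemma}.

(b) For the upper bound, apply Theorem \ref{upper-thm} to the centers of a minimal $\epsilon$-cover, each with length $\log\cN(\Omega,\epsilon)$. For the lower bound, fix $\pi$. Theorem \ref{converse-thm} gives a code with $\Omega \subseteq \{\Lambda \leq \lambda\}$ for some positive $\lambda \lesssim 1 + \sup_{w \in \Omega}\Reg(\pi,w)$. Take $\epsilon = \sqrt{\lambda}$ and use Lemma \ref{cover-lemma}(a).

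(c) Take the code of each $\pi_j$ from Theorem \ref{converse-thm} and add $\log(2j^2)$ to its lengths. The union is a code because $\sum_j 1/(2j^2) < 1$. Apply Theorem \ref{upper-thm} to it.
\end{proof}

We now prove that neither hypothesis can be weakened. If one of them fails, there is a short disturbance which is much more costly than visible, or the reverse, and we can repeat it many times.

\begin{theorem} \label{necessity-thm}
If \eqref{A1} fails, then the conclusion of Theorem \ref{upper-thm} holds with no constant independent of $T$. If \eqref{A2} fails, then the same is true of Theorem \ref{converse-thm}.
\end{theorem}

\begin{proof}
Let $\chi(z) = \det(zI-A)$. Call $w$ a \textit{pulse} if $w = \chi w'$ for a finitely supported real $w'$. The open-loop state of a pulse is finitely supported, so $Jw$ is finitely supported and $Nw \in \ell_2(\mathbb{Z})$. Put $a_J = \|Jw\|^2$ and $a_N = \|Nw\|^2$. The filters $\chi J$ and $\chi N$ are real and stable, and finitely supported sequences are dense in $\ell_2$. Hence an inequality $a_N \leq \kappa a_J$ for all pulses implies \eqref{A1}, and an inequality $a_J \leq \kappa a_N$ for all pulses implies \eqref{A2}.

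Given a pulse, scale it so that $|w_t| \leq 1$ and $a_J \leq 1$. For $\theta \in \{\pm 1\}^n$, let $w^\theta$ be the sum of $n$ translates of the pulse with signs $\theta$. Choose $T$ and the translates so that they are far from each other and from both ends of $[0,T)$. Then $w^\theta \in \W$, the sensor responses of the translates have disjoint supports in $[0,T)$, and $na_N/2 \leq \|Nw^\theta\|_T^2 \leq 2na_N$.

Suppose that \eqref{A1} fails and \eqref{upper-bound} holds with constant $\gamma$. Choose a pulse with $a_N > 8\gamma a_J$, and use the code whose only codeword is zero, with length zero. The instances $(0,0)$ and $(w^\theta, -Jw^\theta)$ give $\ty$ the same law, so their regrets sum to at least $\|Nw^\theta\|_T^2/2$. Thus $na_N/4 \leq \gamma(2+2na_J)$, which is false for large $n$.

Suppose that \eqref{A2} fails and Theorem \ref{converse-thm} holds with constant $\gamma$. Choose a pulse with $a_J > 8\gamma a_N$. The controller $u=0$ has regret at most $2na_N$ on each $w^\theta$. By Lemma \ref{cube-lemma}, every code has $\Lambda(w^\theta) \geq na_J/4$ for some $\theta$. Thus $na_J/4 \leq \gamma(1+2na_N)$, which is again false for large $n$.
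\end{proof}

\section{Regret bounded by pathlength, total variation, and offline cost}

In this section we return to concrete measures, for a scalar driving disturbance. Let $D = 1-z^{-1}$. For an integer $\alpha \geq 0$ and $1 \leq p<\infty$, define
$$V_{\alpha,p}(w) = \Big(\sum_{t=0}^{T-1}|(D^\alpha w)_t|^p\Big)^{1/p}.$$
Thus $V_{0,2}^2$ is the energy, $V_{1,2}^2$ is the pathlength in the sense of \cite{source}, and $V_{1,1}$ is the total variation. Each integrator in the system adds one order of smoothness to the sensor signal, but also magnifies it. The net effect is to increase the regret.

\begin{theorem} \label{rates-thm}
Assume \eqref{A1} and \eqref{A2}. Suppose that $w$ is scalar and that $J = D^{-d}J_0$, where $d \geq 0$ is an integer and $J_0$ is a causal stable filter with no zeros on the unit circle. Suppose that $k = \alpha+d \geq 1$, and define
$$\lambda_T(V) = T\left(V/T^{1/p}\right)^{2/(2k+1)}.$$
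There is a controller such that
$$\Reg(\pi,w,v) \lesssim 1 + \lambda_T(V_{\alpha,p}(w)) + \|v\|_T^2$$
for all $w \in \W$ and all $v$. Conversely, for every controller and every $0<V \leq T^{1/p}$, there is $w \in \W$ with $V_{\alpha,p}(w) \leq V$ and $1+\Reg(\pi,w) \gtrsim \lambda_T(V)$. The constants may also depend on $\alpha$ and $p$.
\end{theorem}

\begin{proof}
We use the following theorem of Birman and Solomyak \cite{birman}. For an integer $k \geq 1$ and $p \geq 1$, the unit ball of the Sobolev space $W^{k,p}[0,1]$ can be covered by $\exp(O(\epsilon^{-1/k}))$ balls of radius $\epsilon$ in $L^2[0,1]$.

Let $\Omega_V = \{w \in \W : V_{\alpha,p}(w) \leq V\}$. For $w \in \Omega_V$, let $f = D^{-d}w$ be its $d$-fold cumulative sum, so that $Jw = J_0f$. Let $\phi(x) = \sum_t f_t\,\mathcal{B}(x-t)$, where $\mathcal{B}$ is the cardinal B-spline of degree $k$ supported on $[0,k+1]$. Then $\phi$ and its first $k-1$ derivatives vanish at $0$, and $\phi^{(k)} = (D^\alpha w)_t$ on $(t,t+1)$. Hence $x \mapsto \phi(Tx)$ has norm $\lesssim VT^{k-1/p}$ in $W^{k,p}[0,1]$.

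The translates of $\mathcal{B}$ which are nonzero on $(t,t+1)$ are linearly independent there, so $|f_t| \lesssim \|\phi\|_{L^2[t,t+1]}$. It follows that $\|Jw\|_T \lesssim \|f\|_T \lesssim \|\phi\|_{L^2[0,T]}$, and by linearity the same holds for differences. Moving the centers of a cover into the covered set at most doubles its radius. Therefore
$$\log\cN(\Omega_V,\epsilon) \lesssim \left(VT^{k+1/2-1/p}/\epsilon\right)^{1/k} = \left(\lambda_T(V)^{k+1/2}/\epsilon\right)^{1/k}.$$
At $\epsilon^2 = \lambda_T(V)$ the right side equals $\lambda_T(V)$. Thus $\Phi_T = 1+\lambda_T(V_{\alpha,p})$ satisfies statement 4 of Theorem \ref{main-thm}(a), which proves the upper bound.

For the lower bound, write $\lambda = \lambda_T(V) \leq T$. Let $L_0$ be a large constant, and put $L = \lceil L_0T/\lambda\rceil$ and $n = \lfloor T/(2L)\rfloor$. Then $1+n \gtrsim \lambda$, so we may assume that $n \geq 1$. Fix a nonzero smooth function $\omega$ on $\mathbb{R}$ which is supported in $[0,1]$. For $\theta \in \{\pm1\}^n$, set
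$$f^\theta_t = L^{-1/2}\sum_{j=0}^{n-1}\theta_j\,\omega(t/L-j), \qquad w^\theta = D^df^\theta.$$
The sequence $f^\theta$ is supported in $[0,T/2]$, and $|(D^if^\theta)_t| \lesssim L^{-i-1/2}$ for $0 \leq i \leq k$. In particular $V_{\alpha,p}(w^\theta) \lesssim T^{1/p}L^{-k-1/2} \leq L_0^{-k-1/2}V$, and $w^\theta \in \Omega_V$ when $L_0$ is large.

Let $f = f^\theta - f^{\theta'}$. For large $L_0$ we have $\|f\|^2 \gtrsim d_H(\theta,\theta')$, where $d_H$ is the Hamming distance. Since $J_0$ has no zeros on the circle, $\|J_0f\| \gtrsim \|f\|$. The part of $J_0f$ at times $t \geq T$ has norm at most $\|f\|$ times a factor which is exponentially small in $T/2 \geq L_0$. Thus $\|J(w^\theta - w^{\theta'})\|_T^2 \gtrsim d_H(\theta,\theta')$ when $L_0$ is large. Lemma \ref{cube-lemma} and Theorem \ref{converse-thm} now give $1+\max_\theta\Reg(\pi,w^\theta) \gtrsim n$.
\end{proof}

We illustrate the theorem on the double integrator simulated in \cite{source}, with step size $\tau>0$ and a position sensor:
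$$A = \begin{bmatrix}1 & \tau \\ 0 & 1\end{bmatrix}, \qquad B_u = B_w = \begin{bmatrix}0 \\ \tau\end{bmatrix}, \qquad Q = I, \qquad C = \begin{bmatrix}1 & 0\end{bmatrix}.$$
Here $J = \tau^2z^{-2}D^{-2}$, and $N^*N = |F|^4/(1+|F|^2) \asymp |z-1|^{-4}$ on the circle. Both conditions hold and $d=2$. We also have $\OPT(w) \asymp \|w\|_T^2$. The upper bound follows by taking $u=-Kx$, and the lower bound follows from $B_ww_t = x_{t+1}-Ax_t-B_uu_t$ and $P \succeq Q = I$. For $1 \leq X \leq T$, one plus the minimax regret therefore has the following order.

\begin{center}
\begin{tabular}{lc}
\hline
Constraint on $w \in \W$ & Order \\
\hline
pathlength at most $X$ & $T^{6/7}X^{1/7}$ \\
total variation at most $X$ & $T^{5/7}X^{2/7}$ \\
$\OPT(w) \leq X$ & $T^{4/5}X^{1/5}$ \\
\hline
\end{tabular}
\end{center}

By Theorem \ref{main-thm}(c), one controller attains all three rates without knowing $X$. The last row is a quantitative counterpart, under white noise, of the non-existence of competitive controllers shown in \cite{source}. A controller can have expected cost $O(X)$ on all disturbances of offline cost at most $X$ only when $X$ is of order $T$.

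\section{Appendix}

\subsection{Lemmas on the system}

\begin{proof}[Proof of Lemma \ref{identity-lemma}]
Let $\zeta_T = 0$ and $\zeta_t = PB_ww_t + A_K^*\zeta_{t+1}$, so that $(\Psi w)_t = \Sigma^{-1/2}B_u^*\zeta_t$. Define $W_t(x) = x^*Px + 2x^*A_K^*\zeta_t$. Up to terms which depend only on $w$, we have
$$W_{t+1}(x_{t+1}) = (Ax_t+B_uu_t)^*P(Ax_t+B_uu_t) + 2(Ax_t+B_uu_t)^*\zeta_t.$$
Use the Riccati equation and the identity $Ax_t+B_uu_t = A_Kx_t + B_u(u_t+Kx_t)$, and complete the square. Again up to terms which depend only on $w$,
$$x_t^*Qx_t + |u_t|^2 + W_{t+1}(x_{t+1}) - W_t(x_t) = \big|\Sigma^{1/2}(u_t+Kx_t) + (\Psi w)_t\big|^2 = |\widehat{g}_t-g_t|^2.$$
Summing over $t$ shows that the cost is $\|\widehat{g}-g\|_T^2$ plus a function of $w$. A noncausal controller can set $\widehat{g}=g$, so this function is $\OPT(w)$.

For the second claim, let $|z|=1$ with $z$ not an eigenvalue of $A$. Put $Z = (zI-A)^{-1}$ and $\Delta = \Sigma^{1/2}(I+KZB_u)$. From $I+AZ = zZ$ we get $Z^*(P-A^*PA)Z = P+PAZ+Z^*A^*P$. The Riccati equation then gives, for any matrix $B$,
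$$B_u^*Z^*QZB = B_u^*(I+Z^*A^*)PB + \Delta^*\Sigma^{1/2}KZB.$$
Taking $B=B_u$ shows that $I+F^*F = \Delta^*\Delta$. When $B=B_w$, the first term on the right is $\bar{z}B_u^*Z^*PB_w$. This equals $\Delta^*\Psi$, because $\Delta^*\Sigma^{-1/2}B_u^* = B_u^*Z^*(\bar{z}I-A_K^*)$. Hence $F^*G = \Delta^*N$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{factor-lemma}]
Write $f = C_f\xi + \Psi_fw$ and $h = C_h\xi + \Psi_hw$, where the pairs $(C_f,\Psi_f)$ and $(C_h,\Psi_h)$ are $(C,0)$ and $(\Sigma^{1/2}K,\Psi)$ in the appropriate order. Let $H_f$ and $H_h$ be the transfer matrices. In either case the hypothesis is $H_h^*H_h \preceq \kappa H_f^*H_f$. The pair $(A,C_f)$ is detectable, either by assumption or because $A_K$ is stable.

The state $\xi$ stays in the reachable subspace of $(A,B_w)$. Restriction to this invariant subspace preserves detectability and both transfer matrices. We may therefore assume that $(A,B_w)$ is controllable, keeping $\Psi_f$ and $\Psi_h$ unchanged.

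Choose $L$ so that $A_L = A-LC_f$ is stable. Then $\xi_{t+1} = A_L\xi_t + Lf_t + ((B_w-L\Psi_f)w)_t$, and all these signals are bounded on negative times. Hence
$$\xi = \Xi f + R_0w, \qquad \Xi = (zI-A_L)^{-1}L, \qquad R_0 = (zI-A_L)^{-1}(B_w-L\Psi_f).$$
Define the stable filters
$$M = I-C_f\Xi, \qquad \Theta = C_h\Xi, \qquad R_f = C_fR_0+\Psi_f, \qquad R_h = C_hR_0+\Psi_h.$$
Then $q = Mf = R_fw$ and $h = \Theta f + R_hw$. The same computation with transfer matrices gives $R_f = MH_f$ and $R_h = H_h-\Theta H_f$. The pointwise bounds and \eqref{boundary} follow, because the coefficients of $R_0$, $R_f$ and $\Psi_f$ decay exponentially and $f_t = (\Psi_fw)_t$ for $t<0$. It remains to find a stable filter $\Gamma$ with $R_h = \Gamma R_f$.

Let $H_f^+$ be the pseudoinverse of $H_f$ on the circle. Away from finitely many points it agrees with a real rational matrix. To see this, take a full-rank factorization of $H_f$ over the rational functions and use $\bar{z} = 1/z$ in the formula for the pseudoinverse. By hypothesis, $U = H_hH_f^+$ satisfies $H_h = UH_f$ and $|U| \leq \sqrt{\kappa}$. Being rational and bounded on the circle, $U$ is stable. Set
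$$\Gamma = (U-\Theta)M^{-1}, \qquad \text{where } M^{-1} = I + C_f(zI-A)^{-1}L.$$
Then $\Gamma R_f = (U-\Theta)H_f = R_h$.

Finally, we check that $\Gamma$ has no poles on the circle. By controllability there are polynomial matrices $X, Y$ with $(zI-A)X + B_wY = I$. Therefore $C_f(zI-A)^{-1} = C_fX + (H_f-\Psi_f)Y$, and
$$\Gamma = (U-\Theta)(I + C_fXL - \Psi_fYL) + R_hYL.$$
Every factor on the right is stable.
\end{proof}

\subsection{Lemmas on codes}

\begin{lemma} \label{cover-lemma}
(a) For every code and every $\lambda>0$, we have $\log\cN(\{\Lambda \leq \lambda\},\sqrt{\lambda}) \leq \lambda$.

\noindent (b) Suppose that $\Phi : \W \to [1,\infty]$ satisfies $\log\cN(\{\Phi \leq \lambda\},\sqrt{\gamma\lambda}) \leq \gamma\lambda$ for all $\lambda \geq 1$. Then some code satisfies $\Lambda \leq (4\gamma+2)\Phi$.
\end{lemma}

\begin{proof}
(a) At most $e^\lambda$ codewords have $\ell_i \leq \lambda$, and the balls of radius $\sqrt{\lambda}$ around them cover $\{\Lambda \leq \lambda\}$.

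(b) For each integer $j \geq 0$, take the centers of the cover at level $\lambda = 2^j$ and give each the length $\gamma 2^j + (j+1)\log 2$. The Kraft sum is at most $\sum_j 2^{-j-1} = 1$. If $\Phi(w)$ is finite, let $j$ be least with $\Phi(w) \leq 2^j$. Then $\Lambda(w) \leq (2\gamma+1)2^j \leq (4\gamma+2)\Phi(w)$.
\end{proof}

\begin{lemma} \label{cube-lemma}
Let $0<a \leq 1$. Suppose that the disturbances $w^\theta \in \W$, indexed by $\theta \in \{\pm1\}^n$, satisfy $\|J(w^\theta-w^{\theta'})\|_T^2 \geq 4a\,d_H(\theta,\theta')$, where $d_H$ is the Hamming distance. Then every code satisfies $\max_\theta\Lambda(w^\theta) \geq na/4$.
\end{lemma}

\begin{proof}
For each codeword, let $\theta^i$ minimize $\|J(w^\theta-c_i)\|_T$. The triangle inequality gives $\|J(w^\theta-c_i)\|_T^2 \geq a\,d_H(\theta,\theta^i)$ for all $\theta$. Therefore
$$\sum_\theta e^{-\Lambda(w^\theta)} \leq \sum_i e^{-\ell_i}\sum_\theta e^{-a\,d_H(\theta,\theta^i)} \leq (1+e^{-a})^n.$$
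Some $\theta$ thus has $\Lambda(w^\theta) \geq n\log\big(2/(1+e^{-a})\big)$. This logarithm is concave in $a$, vanishes at $a=0$, and exceeds $1/4$ at $a=1$, so it is at least $a/4$.
\end{proof}

\end{document}
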